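# On the Threshold for Learning Rare Local Features with Convolutional Neural Tangent and Gaussian Process Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m$ images carrying a fixed pattern on a set of pixels are added to $n$ ordinary training images. We determine when an infinitely wide ReLU network learns the pattern and when it only memorizes its carriers. For inputs uniform on a product of spheres, we find the sharp threshold exponent for every depth, connectivity, pixel set and training time. If the pattern fills a receptive field of dimension $r$ and the output sees the whole image, the threshold of the convolutional tangent kernel is the $(r+1)$-th root of that of a fully connected network. For small patterns we also derive the exact transition curve of the interpolating predictor. Finally, we show that a number of designed examples independent of $n$ can plant a one-pixel backdoor.

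## 1 Introduction

Convolutional networks (CNNs) can base a decision on a small part of an image, even when that part is rarely seen in training. This lets them recognize uncommon objects. It also exposes them to backdoor attacks, in which a few relabeled images with a small sticker teach the network to respond to the sticker [13].

Wide CNNs are described by their Gaussian process and neural tangent kernels (CGPK and CNTK) [1, 15]. Geifman, Galun, Jacobs and Basri [11] showed that, with normalized pixels, the eigenfunctions of these kernels are products of spherical harmonics. From bounds on the eigenvalues they argued that CNNs pick up localized features much sooner than fully connected (FC) networks. Their stated aim was to understand which features a CNN learns and how this depends on its architecture.

Eigenvalues alone do not settle this question. They describe training on the population, whereas a network trained on a finite sample can fit a rare feature by memorizing each image that contains it. Once this happens the gradient vanishes, and further training teaches it nothing.

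In this paper we determine the outcome of this competition. We add to $n$ random images $m$ images that show a pattern on a pixel set $S$, and we measure how their labels affect *new* images with the same pattern. We prove the following.

1. At training time $t$, the pattern is learned if $m$ exceeds $n/\min(t,T)^{\theta(S)}$ and is not learned if $m$ is below it, up to factors $n^{o(1)}$. Here $T$ is an explicit memorization time, and $\theta(S)$ measures how efficiently receptive fields cover $S$.
2. For small patterns, the fully trained network transfers a fraction $m/(m+m_n)+o(1)$ of the label to new images. The midpoint $m_n$ is $n$ divided by the effective number of learned eigenfunctions that depend only on $S$.
3. Until time $T$, no choice of examples improves on the threshold exponent. At convergence, a bounded number of designed examples makes a CNN respond to one pixel, however large $n$ is.

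For example, take the tangent kernel and large three-channel images. A CNN learns a $3\times3$ pattern from about $n^{1/19}$ examples. It needs about $n^{1/3}$ if the nine pixels are scattered, and an FC network needs nearly $n$ in both cases.

## 2 Preliminaries and notations

An image $x=(x^{(1)},\dots,x^{(d)})$ has $d$ pixels in $\mathbb S^{\zeta-1}$, where $\zeta\ge2$. We put $p=\zeta-1$ and let $\mu$ be the uniform probability measure on images. The norms of $L^2(\mu)$ and $L^2(\nu)$ are written $\|\cdot\|_\mu$ and $\|\cdot\|_\nu$.

The architecture is fixed and $n\to\infty$. Constants in $\lesssim$ and $\asymp$ may depend on the architecture. We write $A\prec B$ if, for every $\epsilon>0$, $A\le n^\epsilon B$ with probability tending to one. All proofs are in the appendix.

### 2.1 The network model and its kernels

Following [9], we describe a network by a finite directed acyclic graph whose leaves are the pixels. Its other nodes, called *units*, represent all channels at one location of one layer. A unit $v$ averages its children $v'$ with positive weights $w_{vv'}$ that sum to one, and a bar denotes this average.

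For two images $x,z$, set $\Sigma_i=\Theta_i=\rho_i=\langle x^{(i)},z^{(i)}\rangle$ at pixel $i$. At a unit, set

$$\Sigma_v=\kappa_1(\bar\Sigma_v),\qquad \Theta_v=\kappa_0(\bar\Sigma_v)\,\bar\Theta_v+\Sigma_v,$$

where $\kappa_0(\rho)=1-\arccos(\rho)/\pi$ and $\kappa_1(\rho)=\rho\kappa_0(\rho)+\sqrt{1-\rho^2}/\pi$.

The kernel $K$ is the average of $\Sigma_o$ (CGPK) or of $\Theta_o$ (CNTK) over a set of output units $o$. Every node lies below some output, where a node counts as lying below itself. The receptive field $R_v$ is the set of pixels below $v$. We assume that all outputs have receptive fields of the same size, and we define

$$D=p|R_o|,\qquad \alpha=\begin{cases}1&\text{for CNTK,}\\ 3&\text{for CGPK.}\end{cases}$$

We assume throughout that $D>\alpha$.

This model covers the equivariant and trace kernels of [11], with arbitrary filters and strides. Multiplying the two terms of $\Theta_v$ by positive constants, as is done there, changes none of the proofs. An FC network is a chain whose first unit sees all pixels. Average pooling is not covered.

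The eigenfunctions of $K$ are the products $Y_{\mathbf k,\mathbf j}$ of spherical harmonics, and the eigenvalues $\lambda_{\mathbf k}$ depend only on the frequencies $\mathbf k\in\mathbb N^d$ [11]. The multiplicity of $\mathbf k$ is $M(\mathbf k)=\sum_{\mathbf j}Y_{\mathbf k,\mathbf j}(x)^2$, for any $x$. We denote the reproducing kernel Hilbert space by $\mathcal H$ and put $\phi(x)=K(x,\cdot)$.

### 2.2 Training with a rare feature

Fix a nonempty set $S\subseteq[d]$ and a pattern $\tau\in(\mathbb S^{\zeta-1})^S$, and let $r=p|S|$. Let $\nu$ be the law of an image that equals $\tau$ on $S$ and is uniform elsewhere. The training set consists of *ordinary* images $x_1,\dots,x_n\sim\mu$ and *marked* images $z_1,\dots,z_m\sim\nu$, all independent, with $1\le m\le n$.

We run gradient flow in $\mathcal H$ on the sum of squared errors divided by $2n$. The *response* $u_t$ is the change in the predictor at time $t$ when the labels of the marked images are raised by one. By linearity, it does not depend on the original labels or the initialization. It is the flow started from zero with labels $y=0$ on ordinary images and $y=1$ on marked ones. Its limit $u_\infty$ is the minimum norm interpolant of $y$.

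The feature is learned if $u_t\approx1$ under $\nu$. If instead $u_\infty\approx0$ under $\nu$, the marked images have only been memorized.

## 3 The learning threshold of CGPKs and CNTKs

We first count the eigenfunctions that depend only on $S$ (Sec. 3.1) and show that this count determines the threshold (Sec. 3.2). We then describe the transition itself (Sec. 3.3) and consider designed examples (Sec. 3.4).

### 3.1 Eigenfunctions supported on a set of pixels

Call a nonempty set $V$ of units *admissible* if it lies below a single output, and let $R_V=\bigcup_{v\in V}R_v$. Define

$$e(V)=p|R_V|+\alpha+3(|V|-1),\qquad \theta=\theta(S)=\max_{V\text{ admissible}}\frac{p\,|S\cap R_V|}{e(V)}.\tag{1}$$

A family of units is thus rewarded for the pixels of $S$ that it sees. It pays for all the pixels it sees, and for each additional unit.

The effective number of eigenfunctions of $S$ learned by time $t$ is

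$$N_S(t)=\sum_{\operatorname{supp}\mathbf k\subseteq S}M(\mathbf k)\,g_{\mathbf k}(t),\qquad g_{\mathbf k}(t)=\frac{t\lambda_{\mathbf k}}{1+t\lambda_{\mathbf k}}.$$

**Theorem 3.1.** *For $t\ge1$ we have $N_S(t)\gtrsim t^{\theta}$. Moreover, split $\mathbf k=(\mathbf k_S,\mathbf k')$ into frequencies inside and outside $S$. For every $\theta'\in(\theta,1)$,*

$$\sup_{\mathbf k'}\sum_{\mathbf k_S}M(\mathbf k_S)\,\lambda_{(\mathbf k_S,\mathbf k')}^{\theta'}<\infty.$$

*In particular, $N_S(t)=t^{\theta+o(1)}$.*

For $S=[d]$, formula (1) gives $\theta=D/(D+\alpha)$. The total number of learned eigenfunctions therefore reaches $n$ at about the time

$$T=n^{1+\alpha/D}.$$

### 3.2 Learning versus memorization

**Theorem 3.2.** *Let $m\le n$ and $t\in[1,\infty]$ depend on $n$ arbitrarily, and put*

$$m^*=m^*(t)=\frac{n}{\min(t,T)^{\theta(S)}}.$$

*Then $\|u_t\|_\mu^2\prec m/n$, and the following hold.*

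1. *If $m\le m^*$, then $\|u_t\|_\nu\prec(m/m^*)^{1/2}$.*
2. *If $m\ge m^*$, then $\int|u_t-1|\,d\nu\prec(m^*/m)^{(1-\alpha/D)/2}$.*
3. *Replace the marked images by any $m$ images, with label changes in $[-1,1]$, chosen after seeing the ordinary images. Then $\|u_t\|_\nu^2\prec(m/m^*)\max(1,t/T)$.*

A feature is therefore learned at time about $(n/m)^{1/\theta}$, provided that this comes before $T$. Otherwise it is never learned.

**Corollary 3.3.** *For an FC network, $m^*(\infty)=n^{1-r/D}$. If $S$ is the receptive field of a unit in any network, then*

$$m^*(\infty)=\big(n^{1-r/D}\big)^{\alpha/(r+\alpha)}.$$

Indeed, (1) gives $\theta=r/(D+\alpha)$ in the first case and $\theta=r/(r+\alpha)$ in the second.

The table lists the asymptotic exponents of the tangent kernel for $32\times32$ images with $\zeta=3$. The CNN has a $1\times1$ layer followed by enough cyclic $3\times3$ layers to see the whole image.

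| Network | Nine-pixel pattern | $\theta$ | Learning time | $m^*(\infty)$ |
|---|---|---|---|---|
| CNN | $3\times3$ square | $18/19$ | $(n/m)^{1.06}$ | $n^{0.052}$ |
| CNN | mutual $\ell^\infty$ distances $\ge5$ | $2/3$ | $(n/m)^{1.5}$ | $n^{0.333}$ |
| FC | any | $18/2049$ | $(n/m)^{113.8}$ | $n^{0.991}$ |

To verify the second row, suppose that $V$ covers $b$ pixels of $S$ through units above the first layer, and $a$ further ones through first-layer units. Then $|R_V|\ge a+9b$ and $|V|\ge\max(a,1)$. The ratio in (1) is thus at most $2/3$, which a single first-layer unit attains.

### 3.3 The shape of the transition

Let $G$ be the Gram matrix of $n+1$ ordinary images, and define

$$T_n=\mathbb E\operatorname{tr}G^{-1},\qquad m_n=\frac{n}{N_S(T_n)}.$$

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Suppose that $S$ contains the receptive field of some unit and that $D\ge C_0r$. Then $T_n=Tn^{o(1)}$, and for every sequence $m\le n$,*

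$$\int\Big|u_\infty-\frac{m}{m+m_n}\Big|\,d\nu\longrightarrow0\quad\text{in probability.}$$

The first hypothesis always holds when the first layer is $1\times1$, as in [11]. The second says that the feature is small compared with what the output sees. Our $C_0$ is large, and we have not optimized it.

Although $u_\infty$ fits every label exactly, it treats a small feature as population ridge regression with penalty $1/T_n$ would. The same $T_n$ serves all such features.

### 3.4 Designed examples

Part 3 of Theorem 3.2 leaves room for better examples after time $T$. Let $S=\{i\}$, and choose a pixel value $\tau'$ with $|\tau-\tau'|=T^{-1/\zeta}$. For $z\sim\nu$, let $z'$ be the same image with $\tau$ replaced by $\tau'$. We add $m$ independent pairs $(z_j,z_j')$ to the ordinary images, with label changes $+1$ and $-1$.

**Theorem 3.5.** *Consider a CNTK in which $\{i\}$ is the receptive field of a unit and $D\ge C_0p$. For every $\epsilon>0$ there is an $m$, independent of $n$, such that for all large $n$ the response to $m$ pairs satisfies*

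$$\int|u_\infty-1|\,d\nu\le\epsilon$$

*with probability at least $1-\epsilon$. Moreover, $\|u_\infty\|_\mu\to0$ in probability.*

The trigger lies in the support of the data, and the construction uses no knowledge of the ordinary images beyond their number. More clean data therefore does not raise the number of examples needed. Early stopping does: by Theorem 3.2, an attack with boundedly many images and bounded labels needs training time at least $T\,m^*(\infty)\,n^{-o(1)}$.

## 4 Related Work

The eigenvalue bounds of [11] were extended to residual networks in [3]. Cagnetta, Favero and Wyart [7] derived eigenvalue asymptotics for non-overlapping patches, and rates for tuned ridge regression on targets that depend on one receptive field. Their exponent is the single-unit case of $e(V)$. Xiao [22] and Misiakiewicz and Mei [17] characterized learnability when the input dimension grows. These works measure error under the input distribution. Our test measure $\nu$ is singular with respect to $\mu$, and our results cover all training times up to interpolation.

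Wang et al. [21] bounded the risk of backdoored models. They left open when an attack succeeds with a vanishing fraction of poisoned data, and conjectured that the answer depends on the learning algorithm and the data distribution. Theorem 3.2 answers the corresponding question for patch triggers in our model. Granziol [12] analyzed a tight cluster of poisons in ridge regression with a smooth kernel, and Flynn et al. [10] developed a high-dimensional theory. To our knowledge, no earlier work derives a threshold from the receptive fields of a deep network.

Hayase and Oh [14] used tangent kernels to optimize few-shot attacks. They found that nearby images with different labels are especially effective, and explained this through a one-point calculation. That idea underlies Theorem 3.5, which adds a guarantee on new images with a budget independent of $n$.

The effective ridge in Theorem 3.4 has the form familiar from replica calculations [4] and from deterministic equivalents proved under concentration assumptions on the features [8]. Here the dimension is fixed, there is no explicit ridge, and no such assumption is made.

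We also borrow three techniques. Liang and Tran-Bach [16] interpreted compositional kernels as branching processes. Interpolation by disjoint bumps appears in [6, 19]. Our sampling inequality uses Oliveira's bound [18] in the manner of [20].

## 5 Conclusion

A wide network learns a rare feature when the number of its examples exceeds the ratio of $n$ to the number of learned eigenfunctions supported on its pixels. Formula (1) computes this ratio from the architecture, and shows that convolution can lower it from nearly $n$ to a small power of $n$. Our results are asymptotic in $n$ and concern infinite width and uniform inputs. Pooling, correlated pixels and feature learning remain open.

# Appendix

## A Eigenfunctions supported on a set of pixels

Both $\kappa_0$ and $\kappa_1$ are probability generating functions (pgfs). The coefficients of $\kappa_1$ are positive in degrees $0$ and $1$, of order $j^{-5/2}$ in even degrees $j\ge2$, and zero otherwise. Those of $\kappa_0$ are positive in degree $0$, of order $j^{-3/2}$ in odd degrees, and zero otherwise.

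Hence $K=\sum_{\mathbf a}b_{\mathbf a}\rho^{\mathbf a}$ with $b_{\mathbf a}\ge0$, and $\lambda_{\mathbf k}=\sum_{\mathbf a}b_{\mathbf a}\prod_i\lambda_{k_i}(\rho^{a_i})$ [2, 11]. The eigenvalue $\lambda_k(\rho^a)$ of a monomial on one sphere vanishes unless $a=k+2j$ with $j\in\mathbb N$. In that case

$$\lambda_k(\rho^a)=\frac{\Gamma(\zeta/2)\,a!}{2^a\,j!\,\Gamma(k+j+\zeta/2)}.$$

For $k\in\{0,1\}$ this is of order $(1+a)^{-p/2}$, and increasing $k$ by two multiplies it by $(a-k)/(a+k+\zeta)$. Therefore

$$\begin{aligned}\lambda_k(\rho^a)&\lesssim(1+a)^{-p/2}e^{-ck^2/(1+a)},\\ \lambda_k(\rho^a)&\gtrsim(1+a)^{-p/2}\quad\text{if $k,a$ are even and }k^2\le a.\end{aligned}\tag{2}$$

**Lemma A.1.** *Let $V$ be a single unit, or a set of units strictly below one output. Then $\lambda_{\mathbf k}\gtrsim(1+|\mathbf k|)^{-e(V)}$ for all $\mathbf k$ supported in $R_V$ with even entries.*

*Proof.* Write $F\succeq F'$ if $F-cF'$ has nonnegative coefficients for some $c>0$. If $v$ is strictly below $o$, then following a path from $o$ to $v$ gives $\bar\Sigma_o\succeq\Sigma_v\succeq1$ and $\bar\Theta_o\succeq\Theta_v$. For $V=\{v_1,\dots,v_l\}$ strictly below $o$, it follows that

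$$\Sigma_o\succeq\bar\Sigma_o^{2l}\succeq\Sigma_{v_1}\cdots\Sigma_{v_l},\qquad \Theta_o\succeq\bar\Sigma_o^{2l-1}\bar\Theta_o\succeq\Theta_{v_1}\Sigma_{v_2}\cdots\Sigma_{v_l}.$$

The resulting lower bounds are trivially true for $V=\{o\}$. Also $\Theta_v\succeq\bar\Sigma_v\kappa_0(\bar\Sigma_v)$.

Keep only the even degrees in $[A^2,2A^2]$ in each factor. Uniformly in large $A$, we obtain $K\succeq A^{-\alpha-3(l-1)}F_A$, where $F_A$ is an average of products $\prod_{v\in V}\bar\Sigma_v^{j_v}$ with even $j_v\asymp A^2$.

Each product is the pgf of a random vector supported in $R_V$. This vector is a sum of two i.i.d. vectors, so all its entries are even with probability at least $2^{-d}$. By the law of large numbers, its entries in $R_V$ lie in $[cA^2,CA^2]$ with probability tending to one. Now take $A$ to be a large multiple of $1+|\mathbf k|$ and apply (2). ∎

**Lemma A.2.** *Let $\beta\in\mathbb R^d$ satisfy $\sum_{i\in R_V}\beta_i<\alpha+3(|V|-1)$ for every admissible $V$. Then $\sum_{\mathbf a}b_{\mathbf a}\prod_i(1+a_i)^{\beta_i/2}<\infty$.*

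*Proof.* It suffices to treat one output $o$ and the graph below it. Unrolling the recursion expresses $\Theta_o$ as a finite positive combination of products

$$\kappa_0(\bar\Sigma_{v_0})\cdots\kappa_0(\bar\Sigma_{v_{l-1}})\,\Sigma_{v_l}$$

along paths $o=v_0,\dots,v_l$. The CGPK is the case $l=0$.

Such a product is the pgf of the pixel counts in the following process. Place a special particle at each of $v_0,\dots,v_{l-1}$ and a regular particle at $v_l$. Visit the units from top to bottom. At $v$, each of the $Z_v$ regular particles has offspring with pgf $\kappa_1$, and a special particle has offspring with pgf $\kappa_0$. All $W_v$ offspring are regular, and each moves independently to a child $v'$ with probability $w_{vv'}$. Let $W_{vv'}$ be the number that move to $v'$, and put

$$J_v=\log\frac{1+W_v}{1+Z_v},\qquad I_{vv'}=\log\frac{1+W_v}{1+W_{vv'}}.$$

Set $c_v=1$ if $v$ has a special particle, and $c_v=3$ otherwise. We need two bounds, both uniform conditionally on the past.

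- The expectation of $e^{sJ_v^+}$ is bounded for $s<c_v/2$. This follows from the offspring tails and Minkowski's inequality.
- The variables $J_v^-$ and $I_{vv'}$ have bounded exponential moments of every order. Indeed, $W_v$ dominates a $\mathrm{Bin}(Z_v,1-1/\pi)$ variable, and by Chernoff's bound each moment of $(1+N)/(1+\mathrm{Bin}(N,q))$ is bounded in $N$.

Define heights by $L_o=0$ and $L_{v'}=\max_v(L_v+J_v^+)$, where $v$ ranges over the parents of $v'$. Since $\max_v(1+W_{vv'})\le1+Z_{v'}\lesssim\max_v(1+W_v)$, induction gives, for every pixel $i\in R_o$,

$$|\log(1+Z_i)-L_i|\le C+\mathcal R,\qquad \mathcal R=\sum J_v^-+\sum I_{vv'}.$$

For $s>0$, let $V_s=\{v:L_v\le s<L_v+J_v^+\}$. A pixel below a unit of $V_s$ has height above $s$. Conversely, a maximizing path to a pixel of height above $s$ passes through $V_s$. Thus $\{i:L_i>s\}=R_{V_s}$.

No two units of $V_s$ lie on one path, so at most one of them is special. The hypothesis therefore gives $\sum_{i\in R_{V_s}}\beta_i\le(1-\epsilon)\sum_{v\in V_s}c_v$ for a fixed $\epsilon>0$. Integrating over $s$ yields $\sum_i\beta_iL_i\le(1-\epsilon)\sum_vc_vJ_v^+$, and so

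$$\prod_i(1+Z_i)^{\beta_i/2}\lesssim\exp\Big(\frac{1-\epsilon}2\sum_vc_vJ_v^++C\mathcal R\Big).$$

Taking conditional expectations from the bottom up shows that the right side is integrable. ∎

*Proof of Theorem 3.1.* A maximizer $V$ in (1) has the form required by Lemma A.1, since a family that contains its output is improved by removing the other units. Summing over even $\mathbf k$ supported in $S\cap R_V$ with $|\mathbf k|\le t^{1/e(V)}$ gives $N_S(t)\gtrsim t^{p|S\cap R_V|/e(V)}=t^\theta$.

For the upper bound, group the indices $\mathbf a$ into boxes $A_i^2\le1+a_i<4A_i^2$, where each $A_i$ is a power of two. Let $B_{\mathbf A}$ be the sum of $b_{\mathbf a}$ over a box. One sphere has $O((1+k)^{p-1})$ harmonics of frequency $k$. By (2) and the subadditivity of $\lambda\mapsto\lambda^{\theta'}$, uniformly in $\mathbf k'$,

$$\sum_{\mathbf k_S}M(\mathbf k_S)\lambda_{\mathbf k}^{\theta'}\lesssim\sum_{\mathbf A}\Big(B_{\mathbf A}\prod_iA_i^{\beta_i}\Big)^{\theta'},\qquad\beta_i=p\Big(\frac{\mathbf 1_{i\in S}}{\theta'}-1\Big).$$

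Because $\theta'>\theta$, the hypothesis of Lemma A.2 holds, even after a small $\epsilon>0$ is added to every $\beta_i$. Hence $B_{\mathbf A}\prod_iA_i^{\beta_i}\lesssim\prod_iA_i^{-\epsilon}$, and the sum converges. The last assertion follows from $g_{\mathbf k}(t)\le(t\lambda_{\mathbf k})^{\theta'}$. ∎

## B Learning versus memorization

Put $h=n^{-1/D}$, so that $T=nh^{-\alpha}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. Define

$$\|f\|_t^2=\|f\|_\mu^2+t^{-1}\|f\|_{\mathcal H}^2=\sum_{\mathbf k,\mathbf j}\hat f_{\mathbf k,\mathbf j}^{\,2}/g_{\mathbf k}(t).$$

For $t\ge1$ and every $\epsilon>0$, Cauchy–Schwarz gives

$$f(x)^2\le N_{[d]}(t)\|f\|_t^2,\qquad\|f\|_\nu^2\lesssim_\epsilon t^{\theta+\epsilon}\|f\|_t^2.\tag{3}$$

For the second bound, expand $f(\tau,\cdot)$ in harmonics of the pixels outside $S$. Then apply Cauchy–Schwarz to each coefficient and use Theorem 3.1.

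**Lemma B.1.** *For every $\epsilon>0$, w.o.p. all $f\in\mathcal H$ satisfy*

$$\|f\|_\mu^2\le\frac2n\sum_jf(x_j)^2+\frac{n^\epsilon}{T}\|f\|_{\mathcal H}^2.$$

*Proof.* We use the following consequence of [18, Lemma 1]. Let $\xi_j$ be i.i.d. vectors in a separable Hilbert space with $\|\xi_j\|^2\le N$ and $\|\mathbb E\,\xi_j\otimes\xi_j\|\le1$. Then $n^{-1}\sum_j\xi_j\otimes\xi_j$ is within $1/2$ of its mean in operator norm, except with probability $4n^2e^{-cn/N}$.

We may assume $\epsilon<1$. Apply this to the evaluations at $x_j$, in the norm $\|\cdot\|_t$ with $t=Tn^{-\epsilon}$. By (3) and Theorem 3.1, we can take $N\lesssim n^{1-\epsilon'}$ with $\epsilon'>0$. Thus $\|f\|_\mu^2\le n^{-1}\sum_jf(x_j)^2+\frac12\|f\|_t^2$ w.o.p., which rearranges to the claim. ∎

Fix an output field $R=R_o$ and let $\operatorname{dist}(x,z)=\max_{i\in R}\min_\pm|x^{(i)}\pm z^{(i)}|$. A ball of radius $s$ has $\mu$-measure $O(s^D)$. Let $\Delta$ be the Laplacian on the product of spheres, and fix an integer $l$ with $4l>D+\alpha$.

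**Lemma B.2.** *(a) Let $v$ be a unit. Let $f_A$, for $A=1,2,4,\dots$, be finitely many smooth functions of the pixels in $R_v$, even in each pixel. Then*

$$\Big\|\sum_Af_A\Big\|_{\mathcal H}^2\lesssim\sum_AA^{p|R_v|+\alpha}\big(\|f_A\|_\mu^2+A^{-4l}\|\Delta^lf_A\|_\mu^2\big).$$

*(b) Given finitely many images, let $\delta_j$ be the distance from the $j$-th to its nearest neighbor. Values $y_j$ can be interpolated with squared norm $O\big(\sum_{y_j\ne0}y_j^2\delta_j^{-\alpha}\big)$ whenever this sum is finite.*

*Proof.* Put $e=p|R_v|+\alpha$ and $w_A(\mathbf k)=A^{-e}(1+|\mathbf k|/A)^{-4l}$. By Lemma A.1, $\sum_Aw_A(\mathbf k)\lesssim(1+|\mathbf k|)^{-e}\lesssim\lambda_{\mathbf k}$ at all frequencies present in the $f_A$. Cauchy–Schwarz gives $|\sum_A\hat f_A|^2/\lambda_{\mathbf k}\lesssim\sum_A|\hat f_A|^2/w_A(\mathbf k)$ for each coefficient. Summing proves (a).

For (b), place a smooth even bump of height $y_j$ and radius $\delta_j/3$ at each image with $y_j\ne0$. These bumps have disjoint supports. Let $f_A$ be the sum of those with $\delta_j\asymp1/A$. Each bump contributes $O(y_j^2A^{-D})$ to the parenthesis in (a), applied with $v=o$. ∎

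**Lemma B.3.** *Fix a finite set $Z$ of images and $\psi\in\mathcal H$ with $|\psi|\le1$, and then draw the ordinary images. Almost surely there is $g\in\mathcal H$ that equals $\psi$ on $Z$ and vanishes at every $x_j$. For each $s>0$,*

$$\mathbb E\|g-\psi\|_{\mathcal H}^2\lesssim n\|\psi\|_\mu^2\,(h^{-\alpha}+s^{-\alpha})+n|Z|s^{D-\alpha}.$$

*Proof.* Subtract from $\psi$ the interpolant of Lemma B.2(b) with values $\psi(x_j)$ at $x_j$ and $0$ on $Z$.

Let $\delta'$ and $\delta''$ be the distances from $x_1$ to the other ordinary images and to $Z$. Since $\mathbb P(\delta'<a\mid x_1)\lesssim na^D$ and $D>\alpha$, we have $\mathbb E[\delta'^{-\alpha}\mid x_1]\lesssim h^{-\alpha}$. Since $\mathbb P(\delta''<a)\lesssim|Z|a^D$, splitting at $\delta''=s$ gives

$$\mathbb E[\psi(x_1)^2\delta''^{-\alpha}]\lesssim\|\psi\|_\mu^2s^{-\alpha}+|Z|s^{D-\alpha}.$$

Summing over the $n$ ordinary images completes the proof. ∎

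*Proof of Theorem 3.2.* Let $Q(f)$ be the sum of squared training errors divided by $n$. Diagonalizing the Gram matrix and using

$$e^{-2a}+\frac{(1-e^{-a})^2}{a}\lesssim\frac1{1+a}\qquad(a\ge0)$$

shows that, for finite $t$ and every $g\in\mathcal H$,

$$Q(u_t)+t^{-1}\|u_t\|_{\mathcal H}^2\lesssim Q(g)+t^{-1}\|g\|_{\mathcal H}^2.\tag{4}$$

If $g$ interpolates, the same diagonalization gives $\|u_t\|_{\mathcal H}\le\|g\|_{\mathcal H}$ and $Q(u_t)\le\|g\|_{\mathcal H}^2/t$ for all $t\le\infty$.

Put $\bar t=\min(t,T)$ and $m_0=\min(m,m^*)$. We claim that

$$Q(u_t)+\bar t^{-1}\|u_t\|_{\mathcal H}^2\prec B^2,\qquad B^2=\frac mn\Big(\frac{m_0}m\Big)^{1-\alpha/D}.\tag{5}$$

Consider the function

$$\psi_S=\frac1{N_S(\bar t)}\sum_{\operatorname{supp}\mathbf k\subseteq S}g_{\mathbf k}(\bar t)\sum_{\mathbf j}Y_{\mathbf k,\mathbf j}(\tau)Y_{\mathbf k,\mathbf j}.$$

It equals one on every marked image and satisfies $|\psi_S|\le1$. Also, $\|\psi_S\|_{\bar t}^2=1/N_S(\bar t)\lesssim m^*/n$.

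If $t\le T$, apply (4) with $g=0$ and with $g=\psi_S$. The right sides have expectations $m/n$ and $O(m^*/n)$, so Markov's inequality gives (5).

If $t>T$, we choose $\psi$ with $|\psi|\le1$, equal to one on the marked images, such that $\|\psi\|_T^2\lesssim m_0/n$. For $m\ge m^*$ take $\psi_S$. For $m<m^*$ take the indicator of the $2h$-neighborhood of the marked images, mollified at scale $h$. Its support has measure $O(m/n)$, so Lemma B.2(a) gives the required norm bound.

Condition on the marked images and apply Lemma B.3 with $s^D=m_0/(nm)$. This yields an interpolant $g$ with

$$\mathbb E\|g\|_{\mathcal H}^2\lesssim m_0h^{-\alpha}(m/m_0)^{\alpha/D}=TB^2,$$

which proves (5).

The ordinary labels are zero, so (5) and Lemma B.1 give $\|u_t\|_{\bar t}\prec B$. This proves the bound on $\|u_t\|_\mu$, and together with (3) it proves part 1.

For part 2, symmetrization and contraction [5], combined with (3), give for every deterministic $B'$

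$$\mathbb E\sup_{\|f\|_{\bar t}\le B'}\Big(\int|f-1|\,d\nu-\frac1m\sum_j|f(z_j)-1|\Big)\le2B'\sqrt{N_{[d]}(\bar t)/m}.\tag{6}$$

The supremum is nonnegative, and $N_{[d]}(\bar t)\prec n$. The empirical error of $u_t$ is at most $\sqrt{nQ(u_t)/m}$. Taking $B'=n^\epsilon B$ gives $\int|u_t-1|\,d\nu\prec B\sqrt{n/m}$, as required.

For part 3, (4) with $g=0$ bounds the left side of (5) by $O\big((m/n)\max(1,t/T)\big)$ for any added images. Lemma B.1 and (3) hold uniformly in $f$, so the conclusion follows as in part 1. ∎

## C The shape of the transition

The hypotheses of Theorem 3.4 give $1/4\le\theta\le r/(r+1)$. We use two further comparisons, both for large $n$ and with absolute constants $C,c>0$:

- $A\preccurlyeq B$ means $A\le n^{C/D}B$.
- $A\ll B$ means $A\le n^{-c/r}B$.

When $D\ge C_0r$, a gain of the second kind absorbs a loss of the first kind. We use this a bounded number of times, which determines $C_0$.

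Put $\eta=h^{20}$ and $\gamma=T^{\theta-1}=h^\alpha/m^*(\infty)$. Then $1/n\ll\gamma\ll1$. Define the operator

$$P=\eta\Big(\eta+\sum_{j=1}^n\phi(x_j)\otimes\phi(x_j)\Big)^{-1}$$

on $\mathcal H$, and put

$$P_x=P\phi(x),\qquad\omega(x)=\frac1{\eta+P_x(x)},\qquad\ell_w=\int w(z)\phi(z)\,d\nu(z).$$

The identity $\|Pf\|_{\mathcal H}^2+\eta^{-1}\sum_j(Pf)(x_j)^2=\langle f,Pf\rangle$ is immediate from the definition. By Lemma B.1 and (3), w.o.p. all $f$ satisfy

$$T\|f\|_\mu^2+\gamma^{-1}\|f\|_\nu^2\prec\|f\|_{\mathcal H}^2+h^{-\alpha}\sum_jf(x_j)^2.\tag{7}$$

Consequently, w.o.p. and uniformly in $f$, $w$ and $x$,

$$\begin{gathered}\|Pf\|_T^2\prec T^{-1}\langle f,Pf\rangle,\qquad\|Pf\|_\nu^2\prec\gamma\langle f,Pf\rangle,\\ \langle\ell_w,P\ell_w\rangle\prec\gamma\|w\|_\nu^2,\qquad P_x(x)\prec h^\alpha.\end{gathered}\tag{8}$$

The last two bounds follow from the first two, because $\langle\ell_w,P\ell_w\rangle\le\|w\|_\nu\|P\ell_w\|_\nu$ and $P_x(x)^2\le N_{[d]}(T)\|P_x\|_T^2$.

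The key step improves the bound $\|P_x\|_\nu^2\preccurlyeq\gamma$ that (8) provides.

**Lemma C.1.** *W.o.p., $\sup_x\|P_x\|_\nu^2\ll\gamma$.*

*Proof.* Since $\kappa_1$ is Lipschitz and $\kappa_0$ is $\frac12$-Hölder,

$$\|\phi(x)-\phi(z)\|_{\mathcal H}^2\lesssim|x-z|.\tag{9}$$

By a union bound over a net of polynomial size, it suffices to treat a fixed $x$. We have

$$P_x(x)=\min_{a\in\mathbb R^n}\Big\|\phi(x)-\sum_ja_j\phi(x_j)\Big\|_{\mathcal H}^2+\eta|a|^2.$$

At the minimizer, the function inside the norm is $P_x$, and $|a|^2\lesssim1/\eta$.

Let $\Lambda=n^{1/(8r)}$ and $s=\Lambda^{-2}$. Move each $x_j$ to $\tilde x_j$ by an independent Brownian motion with semigroup $e^{s\Delta}$, and let $\tilde P$ be the operator of the moved sample. Given the original sample, $\phi(\tilde x_j)$ has mean $e^{s\Delta}\phi(x_j)$. By (9), its deviation from that mean is $O_q(s^{1/4})$ in every $L^q$. Also $\|\phi(x)-e^{s\Delta}\phi(x)\|_{\mathcal H}\lesssim s^{1/4}$. The Marcinkiewicz–Zygmund inequality in Hilbert space therefore gives, w.o.p.,

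$$\Big\|\phi(x)-\sum_ja_j\phi(\tilde x_j)-e^{s\Delta}P_x\Big\|_{\mathcal H}\preccurlyeq s^{1/4}.$$

Using the same vector $a$ as a competitor for the moved sample yields

$$\tilde P_x(x)-P_x(x)+\big(\|P_x\|_{\mathcal H}^2-\|e^{s\Delta}P_x\|_{\mathcal H}^2\big)\preccurlyeq s^{1/4}.$$

The parenthesis is nonnegative. Brownian motion is reversible, so the same inequality holds w.o.p. with the two samples exchanged. Adding the two inequalities shows that the parenthesis is $\preccurlyeq s^{1/4}$. Hence the part of $P_x$ with $|\mathbf k|\ge\Lambda$ has squared $\mathcal H$-norm $\preccurlyeq\Lambda^{-1/2}$.

Put $A=\Lambda^{1/4}$ and split $P_x=f_1+f_2+f_3$ by frequency. Here $f_1$ has $|\mathbf k|<\Lambda$, $f_2$ has $|\mathbf k|\ge\Lambda$ and $\lambda_{\mathbf k}\ge A/T$, and $f_3$ is the rest. By (8), $\|P_x\|_\mu^2\preccurlyeq1/T$.

- Only $O(\Lambda^r)$ harmonics of $S$ occur in $f_1$, so $\|f_1\|_\nu^2\preccurlyeq\Lambda^r/T\le n^{-1/8}\gamma$.
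- Since $\|f_2\|_{T/A}^2\le2\|f_2\|_\mu^2$, (3) gives $\|f_2\|_\nu^2\preccurlyeq A^{-\theta}\gamma$.
- Since $\|f_3\|_T^2\le2(A/T)\|f_3\|_{\mathcal H}^2$, (3) gives $\|f_3\|_\nu^2\preccurlyeq A^{-1}\gamma$.

All three terms are $\ll\gamma$. ∎

A superscript $(j)$ indicates that $x_j$ is omitted. The preceding estimates also hold for $P^{(j)}$.

**Lemma C.2.** *Let $f$ be deterministic, with $\|f\|_{\mathcal H}\lesssim1$ and $\langle f,P^{(1)}f\rangle\preccurlyeq\gamma$ w.o.p. Then*

$$\mathbb E\|Pf-\mathbb E[Pf]\|_\nu^2\ll\gamma^2.$$

*The same conclusion holds for the random function $f=\ell_\omega$.*

*Proof.* The Efron–Stein inequality [5] gives $\mathbb E\|F-\mathbb EF\|^2\le\sum_j\mathbb E\|F-F_j\|^2$ whenever $F_j$ does not depend on $x_j$. All quantities below are polynomially bounded, so exceptional events are negligible. The Sherman–Morrison formula reads

$$P^{(j)}-P=\omega^{(j)}(x_j)\,\xi_j\otimes\xi_j,\qquad\xi_j=P^{(j)}\phi(x_j).\tag{10}$$

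By Lemma C.1, $\|(P^{(j)}-P)f\|_\nu^2\ll\gamma\,(P^{(j)}f)(x_j)^2$. By (8), the average of $(P^{(j)}f)(x_j)^2$ over $x_j$ is $\preccurlyeq\gamma/n$. Summing over $j$ proves the first claim.

For the second claim, write

$$P\ell_\omega-P^{(j)}\ell_{\omega^{(j)}}=(P-P^{(j)})\ell_{\omega^{(j)}}+P\ell_{\omega-\omega^{(j)}}.$$

The first term is handled as before, because $\omega^{(j)}\le1/\eta$ does not depend on $x_j$. By (10), $|\omega-\omega^{(j)}|\le\eta^{-3}\xi_j^2$ pointwise. The squared $\nu$-norm of the second term is therefore at most

$$\eta^{-6}\sup_z\|P_z\|_\nu^2\,\|\xi_j\|_\nu^4\ll\gamma^2\|\xi_j\|_\nu^2.$$

The average of $\|\xi_j\|_\nu^2$ over $x_j$ is $\int\|P^{(j)}_z\|_\mu^2\,d\nu(z)\preccurlyeq1/n$. Summing over $j$ finishes the proof. ∎

The law of the ordinary sample is invariant under $O(\zeta)^d$, so $\bar\omega=\mathbb E\omega(x)$ does not depend on $x$. Put

$$T'=(n+1)\bar\omega=\mathbb E\operatorname{tr}(G+\eta)^{-1},\qquad m'=\frac{n+1}{N_S(T')}.$$

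Lemma B.2(b) gives $(G^{-1})_{jj}\lesssim\delta_j^{-\alpha}$, so $T'\le T_n\lesssim T$. By (8), $T\prec T'$.

Except with probability $O(1/n)$, the images are $h^3$-separated. In that case $\lambda_{\min}(G)\gtrsim h^{3\alpha}\ge h^9$, and the two traces have ratio $1+O(h^{11})$. The exceptional event contributes $O(Tn^{-1/2})$ to $T_n$, by Cauchy–Schwarz and $\mathbb E\delta_j^{-2\alpha}\lesssim h^{-2\alpha}$. Thus $T'/T_n\to1$. Since $N_S(t)$ increases and $N_S(t)/t$ decreases, we also have $m'/m_n\to1$. Both are $m^*(\infty)n^{o(1)}$.

**Lemma C.3.** $\mathbb E\|P\ell_\omega-1/m'\|_\nu^2\ll\gamma^2$.

*Proof.* By Schur's lemma, $\mathbb EP$ acts as a scalar $c_{\mathbf k}$ on each frequency. All sums below run over $\mathbf k$ supported in $S$, and $g_{\mathbf k}=g_{\mathbf k}(T')$.

On the support of $\nu$, the function $\mathbb E[P\ell_1]$ equals $v_0=\sum M(\mathbf k)\lambda_{\mathbf k}c_{\mathbf k}$. The function $\mathbb E[P\ell_\omega]$ is also constant there, by invariance under rotations of the pixels outside $S$. Its value is

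$$\mathbb E\langle\ell_1,P\ell_\omega\rangle=\mathbb E\int\omega\,P\ell_1\,d\nu.$$

By Lemma C.2, this differs from $\bar\omega v_0$ by $\ll\gamma$. It remains to prove $|\bar\omega v_0-1/m'|\ll\gamma$.

Let $\Pi$ multiply frequencies supported in $S$ by $g_{\mathbf k}$ and annihilate the others, and put $f=\Pi\ell_1$. For all $F\in\mathcal H$ we have $|\langle f,F\rangle|\le N_S(T')^{1/2}\|F\|_\mu$. Together with (8), this gives $\langle f,P^{(1)}f\rangle\prec\gamma$ w.o.p., so Lemma C.2 applies to $f$. On the support of $\nu$, $\mathbb E[Pf]$ equals $v_1=\sum M(\mathbf k)g_{\mathbf k}\lambda_{\mathbf k}c_{\mathbf k}$.

Let $P^+$ be the operator for $n+1$ images. Applying (10) to that sample gives

$$I-P^+=\eta^{-1}\sum_jP^+\phi(x_j)\otimes\phi(x_j)=\sum_j\omega^{(j)}(x_j)\,\xi_j\otimes\phi(x_j).$$

Multiply by $\Pi$ and take the expected trace. By exchangeability,

$$\mathbb E\operatorname{tr}\Pi(I-P^+)=(n+1)\,\mathbb E\big[\omega(x)\langle P_x,\Pi\phi(x)\rangle\big].$$

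The last expectation is the same for every $x$. We may thus take $x\sim\nu$, for which $\Pi\phi(x)=f$. By Lemma C.2, the right side is $T'v_1$ up to an error $\ll n\gamma$.

Since $P-P^+$ has rank at most one and norm at most one, the left side is $N_S(T')-\sum M(\mathbf k)g_{\mathbf k}c_{\mathbf k}+O(1)$. Now use $g_{\mathbf k}(1+T'\lambda_{\mathbf k})=T'\lambda_{\mathbf k}$ to obtain $|N_S(T')-T'v_0|\ll n\gamma$. Dividing by $n+1$ completes the proof. ∎

*Proof of Theorem 3.4.* If $m>m^*(\infty)/h$, the claim follows from Theorem 3.2. We may therefore assume $m\gamma\le1$. Put

$$y_0=\frac m{m+m'},\qquad a_j=(1-y_0)\,\omega(z_j),\qquad U=\sum_ja_jP_{z_j}.$$

Given the ordinary images, $U$ is a sum of independent terms with total mean $(1-y_0)mP\ell_\omega$. By Lemma C.1, its variance in $L^2(\nu)$ is $\ll m\gamma$. Since $(1-y_0)m/m'=y_0$, Lemma C.3 gives

$$\mathbb E\|U-y_0\|_\nu^2\ll1.$$

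The same computation with $m-1$ terms shows that $e_j=\sum_{l\ne j}a_lP_{z_l}(z_j)-y_0$ satisfies $\mathbb Ee_j^2\ll1$.

Let $u^\eta$ minimize $nQ(f)+\eta\|f\|_{\mathcal H}^2$, and let $H$ be the matrix with entries $P_{z_l}(z_j)$. Then $u^\eta=\sum_ja_j^\eta P_{z_j}$, where $(H+\eta)a^\eta=\mathbf 1$. By the definition of $\omega$, we have $(H+\eta)a=\mathbf 1+e$. Hence $U-u^\eta=Pf$ for $f=\sum_j(a_j-a_j^\eta)\phi(z_j)$, and $\langle f,Pf\rangle\le|e|^2/\eta$. By (8) and Markov's inequality, $\|U-u^\eta\|_\nu\to0$ in probability.

It remains to remove the ridge. Two marked images lie within distance $h^3$ with probability $O(h^{3(D-r)})$. With probability tending to one, all $n+m$ images are therefore $h^3$-separated, and their Gram matrix has least eigenvalue $\gtrsim h^9$. On this event, $u_\infty-u^\eta$ has squared $\mathcal H$-norm $O(m\eta^2h^{-27})$, and its squared training values sum to $O(m\eta^2h^{-18})$. By (7),

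$$\|u_\infty-u^\eta\|_\nu^2\prec m\gamma h^{13}\le h^{13}.$$

Since $m'/m_n\to1$, the theorem follows. ∎

## D Designed examples

*Proof of Theorem 3.5.* Here $\alpha=1$, $\theta=p/(p+1)$ and $|\tau-\tau'|=\gamma=o(h^3)$. Choose the output field $R$ to contain pixel $i$. Let $\nu'$ be the law of $z'$. By symmetry, (7), (8) and Lemmas C.1 and C.2 also hold with $\nu'$ in place of $\nu$. We fix $m$, let $n\to\infty$, and write $u=u_\infty$.

**The norm.** Let $\psi$ be an even function of pixel $i$, made of bumps of radius $\gamma/3$ with height $1$ at $\pm\tau$ and height $-1$ at $\pm\tau'$. Then $\|\psi\|_\mu^2\lesssim\gamma^p$, and Lemma B.2(a) gives $\|\psi\|_{\mathcal H}^2\lesssim1/\gamma$. Lemma B.3 with $s=h$ yields, for large $n$,

$$\mathbb E\|u\|_{\mathcal H}^2\lesssim\gamma^{-1}+T\gamma^p+m/h\lesssim\gamma^{-1},\tag{11}$$

with a constant independent of $m$. By Lemma B.1, $\|u\|_\mu^2\prec1/(T\gamma)=\gamma^p\to0$.

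**The difference.** By (9), the functional $f\mapsto\frac12(f(z)-f(z'))$ has squared norm $O(\gamma)$. For $f=u$ it equals one at every training pair. By (11), $u$ lies in the ball $\|f\|_{\mathcal H}^2\le C/(\epsilon\gamma)$ with probability at least $1-\epsilon/4$. Applying the argument of (6) to this ball gives, with probability at least $1-\epsilon/2$,

$$\int\Big|\frac{u(z)-u(z')}2-1\Big|\,d\nu(z)\le\frac{C_\epsilon}{\sqrt m}.$$

Choose $m$ so that this is at most $\epsilon/2$. It remains to show that $u(z)+u(z')\to0$ in $L^2(\nu)$, in probability.

**The sum.** Let $P^0$ be the orthogonal projection onto the functions that vanish at all ordinary images. Then $u=P^0f$, where

$$f=\sum_{j=1}^m\big(a_jd_j+b_j\phi(z_j)\big),\qquad d_j=\phi(z_j)-\phi(z_j').$$

With probability tending to one, the ordinary images and the $z_j$ are $h^3$-separated. We have $\langle u,g\rangle=\langle f,g\rangle$ whenever $g$ vanishes on the ordinary images. Take for $g$ first a bump of radius $\gamma/3$ at $z_j'$, and then a bump of radius $h^3/3$ that equals one at both $z_j$ and $z_j'$. By Lemma B.2(a) and (11),

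$$|a_j|\prec\gamma^{-1},\qquad|b_j|\prec h^{-3/2}\gamma^{-1/2},\qquad\text{and hence}\qquad\|f\|_{\mathcal H}^2\prec h^{-3}\gamma^{-1}.$$

Separation also gives $\|P-P^0\|\lesssim\eta/h^3$. Moreover, $\sum_j(Pf)(x_j)^2\le\eta\|f\|_{\mathcal H}^2$. By (7), the squared norm of $(P-P^0)f$ under both $\nu$ and $\nu'$ is $\prec\gamma h^{19}\|f\|_{\mathcal H}^2\prec h^{16}$. We may therefore replace $u$ by $Pf$.

Condition on the pairs. By Lemma C.1, each $b_jP_{z_j}$ tends to zero under both measures. Since $\|d_j\|_{\mathcal H}^2\lesssim\gamma$, Lemma C.2 shows that each $a_j(P-\mathbb EP)d_j$ does too.

What remains is $\sum_ja_j(\mathbb EP)d_j$. Each $d_j$ is odd under the reflection of pixel $i$ that exchanges $\tau$ and $\tau'$, and $\mathbb EP$ commutes with this reflection. The remaining function thus takes opposite values at $z$ and $z'$, and contributes nothing to their sum. ∎
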